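# DIFFERENTIALLY PRIVATE SGD WITH SPARSE GRADIENTS NEEDS NO SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence bounds for non-convex differentially private SGD (DP-SGD), with or without random freeze, multiply the injected noise by the smoothness constant of the loss. They therefore say nothing about ReLU networks. We prove a bound for the same update that holds for every Lipschitz loss, once enough noise is injected per step. At any fixed freeze rate, a $(\rho,\beta)$-Goldstein stationary point of the empirical loss is found from $\tilde O(\sqrt d/(\varepsilon\rho^{1/2}\beta^{3/2}))$ examples. The best published polynomial-time bound known to us has $d^{3/4}$ in place of $\sqrt d$ and uses a purpose-built optimizer. Our theorem also recovers the known rate $(\sqrt d/n\varepsilon)^{1/2}$ for smooth losses, and improves it to $(\sqrt d/n\varepsilon)^{4/7}$ when the mean loss has a Lipschitz Hessian. With recentred clipping, these results extend to symmetric gradient deviations without any moment bound. The proof replaces the descent lemma by a dimension-free inequality for a free energy.

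## 1 INTRODUCTION

Models trained on personal records can disclose those records. Differential privacy limits how much any one record affects the result.

**Definition 1.** *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(X)\in S]\le e^\varepsilon\Pr[\mathcal M(X')\in S]+\delta$ for all events $S$ and all datasets $X,X'$ that differ by replacing one example.*

DP-SGD (Abadi et al., 2016) clips each individual gradient to norm $C$, averages over a batch of size $B$, and adds Gaussian noise of standard deviation $\nu=C\sigma/B$. *Random freeze* (Zhu & Blaschko, 2021) first zeroes a random fraction $r$ of the $d$ coordinates. With mask $m_t$ and $z_t\sim\mathcal N(0,I_d)$, the update is

$$w_{t+1}=w_t-\gamma(\hat g_t+\nu\,m_t\odot z_t),\qquad \hat g_t=\frac1B\sum_i\operatorname{clip}_C\big(m_t\odot\nabla\ell(w_t,x_i)\big).\tag{1}$$

Write $p=1-r$. For a $G$-smooth objective with initial gap $\Delta$, Theorem 2 of Zhu & Blaschko bounds a weighted and truncated mean squared gradient norm by

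$$\frac1p\Big(\frac{\Delta}{\gamma T}+\frac{\gamma GC^2}{2}\Big)+\frac{\gamma G\,d\nu^2}{2},\tag{2}$$

up to a term for the asymmetry of the gradient distribution. Here we have taken their constant $\kappa$ at its guaranteed value $p$.

For a ReLU network, $G=\infty$. The gradient of a nonsmooth function need not be small anywhere, so the usual target is the following one (Goldstein, 1977; Zhang et al., 2020).

**Definition 2.** *A point $w$ is $(\rho,\beta)$-stationary if some convex combination of gradients taken within distance $\rho$ of $w$ has norm at most $\beta$.*

One could evaluate gradients at randomly perturbed points and apply (2) with $G\approx C\sqrt d/\rho$. That gives a sample size of order $d^{3/4}/(\varepsilon\rho^{1/2}\beta^2)$. We show that update (1) itself does better in both $d$ and $\beta$.

### 1.1 RELATED WORKS

Clipping under symmetric gradient deviations was analysed by Chen et al. (2020), and under bounded variance by Koloskova et al. (2023). Zhu & Blaschko (2021; 2023) treat random masks, and Zhang & Xie (2026) treat privately selected masks. All of these bounds assume smoothness. When every individual loss is smooth, variance reduction attains the rate $(\sqrt d/n\varepsilon)^{2/3}$ (Arora et al., 2023).

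The closest result without smoothness is due to Kornowski, Liu & Talwar (2025), who improve on Zhang, Tran & Cutkosky (2024). They need $\tilde O(d^{3/4}/(\varepsilon\rho^{1/2}\beta^{3/2}))$ examples for the empirical loss and a further $\tilde O(d/\beta^2)$ for the population loss. Both works build on the online-to-non-convex conversion of Cutkosky, Mehta & Orabona (2023), in which an online learner chooses the steps and gradients are taken at random intermediate points.

For plain SGD, asymptotic convergence is known on tame functions (Davis et al., 2020). On general Lipschitz functions, subgradient dynamics can fail (Daniilidis & Drusvyatskiy, 2020).

### 1.2 OUR CONTRIBUTION

We remove smoothness from the convergence theorem for random freeze. To our knowledge, this is the first finite-time stationarity bound for plain DP-SGD on general Lipschitz losses, even at $r=0$. The table lists sufficient sample sizes, suppressing logarithms, $C$, $\Delta$, $p$ and smoothness constants.

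| Mean loss | From (2) | Kornowski et al. | This work |
|---|---|---|---|
| Lipschitz | $\dfrac{d^{3/4}}{\varepsilon\rho^{1/2}\beta^2}$, with added smoothing | $\dfrac{d^{3/4}}{\varepsilon\rho^{1/2}\beta^{3/2}}$ | $\dfrac{\sqrt d}{\varepsilon\rho^{1/2}\beta^{3/2}}$ |
| Lipschitz gradient | $\dfrac{\sqrt d}{\varepsilon\beta^2}$ | | $\dfrac{\sqrt d}{\varepsilon\beta^2}$ |
| Lipschitz Hessian | $\dfrac{\sqrt d}{\varepsilon\beta^2}$ | | $\dfrac{\sqrt d}{\varepsilon\beta^{7/4}}$ |

We also cover symmetric deviations of unbounded size, and give a population bound that grows only as $\sqrt d$.

For Lipschitz individual losses, the order $\sqrt d$ can also be derived by feeding noisy full gradients to the method of Cutkosky et al., although we have not seen this stated. The main content of our theorem is that update (1) attains it with no online learner, momentum or extra evaluation points.

## 2 ANALYSIS OF RANDOM FREEZE WITHOUT SMOOTHNESS

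We state the convergence bound, convert it into sample sizes, and then describe the idea of the proof. Throughout, $c$ and $\lesssim$ denote absolute constants.

### 2.1 CONVERGENCE RATE

Let $\mathcal L$ be the mean loss. Put $g=\nabla\mathcal L$ where the gradient exists and $g=0$ elsewhere, with the same convention for $\nabla\ell$.

As in the theorem of Zhu & Blaschko, each mask has $pd\ge1$ ones and is uniform and independent of the past. We use three properties of $\hat g_t$:

- its conditional law depends only on $(w_t,m_t)$;
- it vanishes on the frozen coordinates;
- it has norm at most $C$.

The clipping bias is the vector

$$b_t=\mathbb E[\hat g_t\mid w_t,m_t]-m_t\odot g(w_t).$$

It is zero when the individual losses are $C$-Lipschitz. The initialization is $w_0\sim\mathcal N(w_{\rm init},\varsigma^2I)$ with $\varsigma\ge\gamma\nu$, and $\Delta_{\mathcal L}=\mathbb E\mathcal L(w_0)-\inf\mathcal L$. Every iterate then has a density (Lemma 1), so $\mathcal L$ is almost surely differentiable there.

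Split $\{0,\dots,T-1\}$ into consecutive windows of length $H$. Let $I$ be a uniformly chosen window and $w_I$ its first iterate. Define

$$\bar g_I=\frac1H\sum_{t\in I}g(w_t),\qquad S_I^2=\frac1H\sum_{t\in I}\|w_t-w_I\|^2,\qquad R_I=\max_{t\in I}\|w_t-w_I\|.$$

The point $w_I$ is $(R_I,\|\bar g_I\|)$-stationary.

**Theorem 1.** *Let $\mathcal L$ be $C$-Lipschitz and bounded below, and suppose $\theta:=(C^2/(p\nu^2))^{1/3}\le1$. Let $H\le T/\log(2T)$ be a power of two dividing $T$. Put*

$$\Lambda=\frac1p\Big(\frac{\Delta_{\mathcal L}}{\gamma T}+\frac{d\nu^2}{H}+C^2\theta^2+\frac1T\sum_{t<T}\mathbb E\|b_t\|^2\Big).\tag{3}$$

*Then, for every learning rate $\gamma>0$,*

$$\mathbb E\|\bar g_I\|^2\lesssim\Lambda,\qquad \mathbb ES_I^2\lesssim(p\gamma H)^2\Lambda,\qquad \mathbb ER_I^2\lesssim(p\gamma H)^2\Lambda\log^2(2H).\tag{4}$$

The proof is in Appendix A. The noise term of (3) has the form of the last term of (2), with $G$ replaced by $1/(p\gamma H)$, a quantity we are free to choose.

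The term $C^2\theta^2$ is a discretization error and contains no factor of $d$. At a fixed privacy budget $\nu^2$ grows linearly in $T$, so this term decays as $T^{-2/3}$.

### 2.2 TRADE-OFF BETWEEN PRIVACY, RADIUS AND ACCURACY

Let $\mathcal L$ be the mean over $n$ examples, take $B=n$, and assume $\mathcal L(w_{\rm init})-\inf\mathcal L\le\Delta$. Let $\varepsilon\le1$ and $\delta\le1/2$, and write

$$n_0=\frac{C\sqrt{d\log(1/\delta)}}{\sqrt p\,\varepsilon}.$$

**Corollary 1.** *Let the individual losses be $C$-Lipschitz, $\rho>0$ and $0<\beta\le C$. Suppose*

$$n\ge c\,\frac{n_0}{\beta}\Big(\frac{\Delta}{\rho\beta}+\log\frac{2dC}{p\beta}\Big)^{1/2}.\tag{5}$$

*Then update (1), with suitable parameters and polynomially many steps, is $(\varepsilon,\delta)$-private and satisfies $\mathbb E\|\bar g_I\|^2\lesssim\beta^2$ and $\mathbb ES_I^2\lesssim\rho^2$. When $\rho\beta\le\Delta$, the following sample sizes suffice.*

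*(a) With $n=\tilde O\big(n_0\sqrt\Delta\,\rho^{-1/2}\beta^{-3/2}\big)$, the point $w_I$ is $(\rho,\beta)$-stationary with probability at least $0.9$.*

*(b) If $\mathcal L$ is $G$-smooth, take $\rho=\beta/G$. With $n=\tilde O\big(n_0\sqrt{G\Delta}\,\beta^{-2}\big)$, we have $\frac1T\sum_t\mathbb E\|g(w_t)\|^2\lesssim\beta^2$.*

*(c) If $\nabla^2\mathcal L$ is $G_2$-Lipschitz, take $\rho=\sqrt{\beta/G_2}$. With $n=\tilde O\big(n_0G_2^{1/4}\sqrt\Delta\,\beta^{-7/4}\big)$, the average $\bar w_I$ of the iterates in $I$ satisfies $\mathbb E\|g(\bar w_I)\|\lesssim\beta$.*

The proof is in Appendix B. Parts (b) and (c) ask for regularity of the mean loss only. Deducing them from a window average follows Cutkosky et al. (2023). The exponent in (c) is the private counterpart of the one that Fang, Lin & Zhang (2019) proved for SGD under smoothness.

### 2.3 A VIEW THROUGH THE DISTRIBUTION OF THE ITERATES

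Near a kink, noise raises the loss at a rate that no Taylor expansion controls. It also raises the entropy of the iterate. We therefore track the expected loss minus $\tau$ times the entropy, where $\tau=\gamma\nu^2/2$. This is the free energy of Jordan, Kinderlehrer & Otto (1998). We differentiate it along an interpolated step, as Vempala & Wibisono (2019) and Balasubramanian et al. (2022) do for smooth potentials.

Two further steps are needed. First, $g$ may change completely from one iterate to the next. We show that the law of the iterate is nearly flat at a scale slightly above the noise scale, unless its entropy is growing. Given a blurred copy of the iterate, the expected update is then close to the gradient of a blurred loss. The blurring occurs only in the analysis.

Second, we condition on a noisy copy of the first point of a window. This turns a small loss of free energy into a short displacement, in the spirit of the entropy and exponential-weight arguments for heat kernels (Nash, 1958; Davies, 1987). A short displacement forces the gradients in the window to nearly cancel.

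## 3 TECHNICAL DETAILS

### 3.1 SYMMETRIC GRADIENT DEVIATIONS

We now allow individual gradients of any size, under the kind of assumption used by Chen et al. and by Zhu & Blaschko. Let the individual losses be locally Lipschitz, and let their mean be $C/4$-Lipschitz. Assume that, for almost every $w$, the empirical law of $\xi=\nabla\ell(w,x_i)-g(w)$ is within total variation $\alpha$ of a symmetric law under which $\Pr(\|\xi\|<C/4)\ge\chi>0$.

To reduce the bias we use the centred clipping iteration of Karimireddy, He & Jaggi (2021). Starting from $v_0=0$, put

$$v_{j+1}=\operatorname{clip}_{C/4}\Big(v_j+\frac1n\sum_i\operatorname{clip}_C\big(m_t\odot\nabla\ell(w_t,x_i)-v_j\big)\Big).\tag{6}$$

The intermediate values are not released and receive no noise.

**Proposition 1.** *Ordinary clipping satisfies $\|b_t\|\le(1-\chi)\|m_t\odot g(w_t)\|+2C\alpha$. The choice $\hat g_t=v_J$ satisfies $\|b_t\|\le(1-\chi)^JC+2C\alpha/\chi$, and has sensitivity at most $2JC/n$ on all datasets.*

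*Consequently, if $\alpha\le\chi\sqrt p\,\beta/C$, the conclusions of Corollary 1 hold for $\hat g_t=v_J$, with the sample size multiplied by $J=\lceil\chi^{-1}\log(2C/(\sqrt p\,\beta))\rceil$.*

### 3.2 THE POPULATION LOSS

**Corollary 2.** *Let the examples be i.i.d., the individual losses $C$-Lipschitz, and the expected empirical gap at most $\Delta$. Let $\beta\le C$ and $\rho\beta\le\Delta$. With probability at least $0.9$, update (1) privately finds a $(\rho,\beta)$-stationary point of the population loss from*

$$n=\tilde O\Big(\frac{C\sqrt{d\Delta}}{\sqrt p\,\rho^{1/2}\beta^{3/2}}\Big(\frac1\varepsilon+\frac C\beta\Big)\Big)$$

*examples.*

Both statements are proved in Appendix B.

### 3.3 WHY THE NOISE MUST BE LARGE

The hypothesis $\theta\le1$ means $\sigma\ge B/\sqrt p$. At $r=0$, the following example shows that this threshold is necessary up to a factor $O(\sqrt{\log T})$.

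Take $d=1$, identical examples, and $a=\gamma C/2$. Define $\mathcal L'(w)=-C/2+(w-ja)/\gamma$ when $|w-ja|\le a/8$ for an integer $j$, and $\mathcal L'(w)=C/6$ elsewhere. This derivative has mean zero over a period. Hence $\mathcal L$ is periodic and $C$-Lipschitz, with $\Delta_{\mathcal L}\le\gamma C^2/2$.

A noiseless step sends the interval around $ja$ to the point $(j+1)a$. Start from $\mathcal N(0,\gamma^2\nu^2)$, and let $\sigma\le B/\sqrt{512\log(4T)}$. By a union bound, with probability at least $1/2$ each of $w_0,\dots,w_{T-1}$ lies in its interval. Every window then has $|\bar g_I|\ge7C/16$. Yet $b_t=0$, and the first two terms of (3) are $O(C^2/H)$.

## 4 DISCUSSION AND CONCLUSIONS

Noise injected for privacy can take over the role that smoothness plays in (2). DP-SGD with random freeze converges on every Lipschitz loss, and further regularity of the mean loss improves the rate without changing the update.

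The result has limits. It assumes a Lipschitz mean loss, which (2) does not, and it needs far more iterations than are used in practice. Like (2), it treats fresh masks and no momentum. We prove no lower bound on the sample size, and we do not claim that freezing improves on $r=0$.

## A THE CONVERGENCE RATE WITHOUT SMOOTHNESS

Set

$$s=\gamma\nu,\qquad\tau=\frac{s^2}{2\gamma},\qquad\eta^2=\frac{s^2}{\theta},\qquad\text{so that}\qquad\gamma^2C^2=p\theta^3s^2.$$

Let $\varphi_0$ be the density of $\mathcal N(0,\eta^2I)$. Put $U=\varphi_0*\mathcal L$, so that $\nabla U=\varphi_0*g$. We write $h$ for differential entropy and $\mathsf d(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for Hellinger distance. Recall that $\mathsf d^2\le\mathrm{KL}$.

Lemmas 1–3 concern a single step

$$X'=X-\gamma\hat g+s\,m\odot z,$$

where $X$ has density $f^2$ with $f\ge0$, finite entropy and finite moments of all orders. Let $b=b(X,m)$ be the bias of the step. For a centred Gaussian vector $N$ with covariance $\Sigma$, Plancherel's identity gives

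$$\mathcal E(\Sigma):=\mathbb E\|f(\cdot+N)-f\|_2^2=2\int|\hat f(\omega)|^2\big(1-e^{-\omega^\top\Sigma\omega/2}\big)\,d\omega.\tag{7}$$

This is monotone in $\Sigma$. Put $\mathcal E_*=\mathcal E(2\eta^2I)$.

**Lemma 1.** *The vector $X'$ has a density and finite entropy, and*

$$\mathcal E_*\le\frac4{p\theta}\big(h(X')-h(X)\big)+4\theta^2.$$

*Proof.* Fix $m$, and let $\phi$ be the density of $\mathcal N(0,s^2I)$ on the active coordinates. The law $P$ of $(X,X'-X)$ has a density on the product of $\mathbb R^d$ and the active subspace. Hence $X'$ has a density $f_m^2$. Its entropy $h_m$ is less than $+\infty$ because its second moment is finite.

Compare $P$ with the probability densities

$$Q_1(x,y)=f(x)^2\phi(y),\qquad Q_2(x,y)=f_m(x+y)^2\phi(y).$$

Convexity of KL gives $\mathrm{KL}(P\|Q_1)\le\gamma^2C^2/(2s^2)=p\theta^3/2$. Expanding the logarithm gives the time-reversal identity (cf. Föllmer, 1985)

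$$\mathrm{KL}(P\|Q_2)=\mathrm{KL}(P\|Q_1)+h_m-h(X).$$

In particular $h_m>-\infty$. By the triangle inequality for $\mathsf d$,

$$\mathbb E_{y\sim\phi}\|f(\cdot-y)-f_m\|_2^2=\mathsf d(Q_1,Q_2)^2\le2\big(h_m-h(X)+p\theta^3\big).$$

Two independent copies of a Hilbert-space variable have mean squared distance at most twice its mean squared distance to any fixed point. Applying this to $f(\cdot-y)$ gives

$$\mathcal E(2s^2\operatorname{diag}m)\le4\big(h_m-h(X)+p\theta^3\big).\tag{8}$$

Since $1-e^{-x}$ is concave and $s^2=\theta\eta^2$ with $\theta\le1$,

$$1-e^{-s^2\|m\odot\omega\|^2}\ge\theta\,\frac{\|m\odot\omega\|^2}{\|\omega\|^2}\big(1-e^{-\eta^2\|\omega\|^2}\big).$$

By (7), the average over $m$ of the left side of (8) is therefore at least $p\theta\mathcal E_*$. Finally, $\mathbb E_mh_m\le h(X')$. ∎

Let $Z\sim\mathcal N(0,I)$ be independent of the step. For $u\in[0,1]$, define

$$Y_u=X-u\gamma\hat g+\sqrt u\,s\,m\odot z+\eta Z,\qquad \tilde g_u=\mathbb E[\hat g\mid Y_u,m].$$

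**Lemma 2.** *For every $u\in[0,1]$,*

$$\mathbb E\|\tilde g_u-m\odot\nabla U(Y_u)\|^2\lesssim\mathbb E\|b\|^2+C^2(\theta^2+\mathcal E_*).$$

*Proof.* Fix $m$. Let $\varphi$ be the density of $\sqrt u\,s\,m\odot z+\eta Z$. Its covariance lies between $\eta^2I$ and $(1+\theta)\eta^2I$. Let $\Pi(d\hat g\mid x)$ be the law of $\hat g$ given $X=x$.

With respect to $dx\,\Pi(d\hat g\mid x)\,dy$, consider the probability densities

$$P=f(x)^2\varphi(y-x+u\gamma\hat g),\qquad P_0=f(x)^2\varphi(y-x),\qquad Q=f(y)^2\varphi(y-x).$$

Here $P$ is the law of $(X,\hat g,Y_u)$. We have $\mathsf d(P,P_0)^2\le\gamma^2C^2/(2\eta^2)\le\theta^2$, and $\mathsf d(P_0,Q)^2\le\mathcal E_*$ by (7). Thus

$$\mathsf d(P,Q)\le\theta+\sqrt{\mathcal E_*}.\tag{9}$$

Put $\psi=\hat g-b(x,m)-m\odot\nabla U(y)$, so that $\|\psi\|\le4C$. For fixed $y$, consider the map $a\mapsto\int\psi a^2/\|a\|_2$ on $L^2(dx\,\Pi)$, extended by zero at the origin. Its derivative has norm at most $3\sup\|\psi\|$, so it is $12C$-Lipschitz. Apply it to the sections of $\sqrt P$ and $\sqrt Q$ at $y$, and take norms in $L^2(dy)$:

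$$\big\|\mathbb E_P[\psi\mid y]\big\|_{L^2(P)}\le\big\|\mathbb E_Q[\psi\mid y]\big\|_{L^2(Q)}+12C\,\mathsf d(P,Q).\tag{10}$$

Under $Q$, the variable $y$ has density $f^2$, and

$$\mathbb E_Q[\psi\mid y]=m\odot\big((\varphi-\varphi_0)*g\big)(y).$$

For $\phi\in\{\varphi,\varphi_0\}$ and $N\sim\phi$, Jensen's inequality gives

$$\|f\,(\phi*g)-\phi*(fg)\|_2^2=\int\big\|\mathbb E\big[(f(y)-f(y-N))\,g(y-N)\big]\big\|^2dy\le C^2\mathcal E_*.$$

The Fourier multiplier of $\varphi_0-\varphi$ lies between $0$ and $\theta xe^{-x}\le\theta$, where $x=\eta^2\|\omega\|^2/2$. Since $\|fg\|_2\le C$, it follows that

$$\|f\,((\varphi-\varphi_0)*g)\|_2\le C\theta+2C\sqrt{\mathcal E_*}.$$

Together with (9), this bounds the left side of (10) by $14C(\theta+\sqrt{\mathcal E_*})$. To finish, write

$$\tilde g_u-m\odot\nabla U(Y_u)=\mathbb E[\psi+b\mid Y_u,m],$$

apply Jensen's inequality to the term with $b$, and average over $m$. ∎

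**Lemma 3.** *There is an absolute constant $c_1$ such that the following holds. Put $\tau'=c_1\theta^2\tau$ and*

$$\mathcal F(X)=\mathbb EU(X+\eta Z)-\tau h(X+\eta Z)-\tau'h(X).$$

*Then, for all $a\in\mathbb R^d$ and $\lambda\ge0$,*

$$\mathcal F(X')+\frac\lambda2\,\mathbb E\|Y_1-a\|^2\le\mathcal F(X)+\frac{\lambda+6p\gamma\lambda^2}{2}\,\mathbb E\|Y_0-a\|^2+c\gamma\big(\mathbb E\|b\|^2+C^2\theta^2\big).$$

*Proof.* Put $W(y)=U(y)+\frac\lambda2\|y-a\|^2$. Fix $m$, and let $q_u$ be the density of $Y_u$. Differentiating this Gaussian mixture and using $s^2/2=\gamma\tau$ gives

$$\partial_uq_u=\gamma\operatorname{div}\big(q_u(\tilde g_u+\tau\,m\odot\nabla\log q_u)\big).$$

The mixing law has all moments, and the Gaussian covariance is uniformly nondegenerate. Hence $q_u$ and its derivatives decay faster than any power, while $|\log q_u|$ grows at most quadratically. We may therefore differentiate under the integral and integrate by parts.

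Let $v=m\odot(\nabla W+\tau\nabla\log q_u)$. Since $\tilde g_u$ vanishes on the frozen coordinates,

$$\frac d{du}\int q_u(W+\tau\log q_u)=-\gamma\int q_u\,\langle v,\;v+\tilde g_u-m\odot\nabla W\rangle\le\frac\gamma4\int q_u\|\tilde g_u-m\odot\nabla W\|^2.$$

Integrate over $u$ and average over $m$. The mask is independent of $Y_0$, and $h(Y_1)\ge h(Y_1\mid m)$. Thus $\mathbb EW(Y_u)-\tau h(Y_u)$ increases from $u=0$ to $u=1$ by at most

$$\frac\gamma2\int_0^1\Big(\lambda^2\,\mathbb E\|m\odot(Y_u-a)\|^2+\mathbb E\|\tilde g_u-m\odot\nabla U(Y_u)\|^2\Big)du.\tag{11}$$

For the first term, note that

$$\mathbb E\|Y_u-Y_0\|^2\le\gamma^2C^2+pds^2\le2pd\eta^2\le2p\,\mathbb E\|Y_0-a\|^2.$$

Also $\mathbb E\|m\odot(Y_0-a)\|^2=p\,\mathbb E\|Y_0-a\|^2$. Hence $\mathbb E\|m\odot(Y_u-a)\|^2\le6p\,\mathbb E\|Y_0-a\|^2$.

For the second term, apply Lemma 2 and then Lemma 1. Since $\gamma C^2/(p\theta)=2\theta^2\tau$, its contribution to (11) is at most

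$$c\gamma\big(\mathbb E\|b\|^2+C^2\theta^2\big)+c_1\theta^2\tau\big(h(X')-h(X)\big).$$

This defines $c_1$. Moving the last term to the left proves the claim. ∎

**Lemma 4.** *Under the hypotheses of Theorem 1, every divisor $K\le H$ of $T$ satisfies*

$$D_K:=\frac KT\sum_{j<T/K}\mathbb E\|w_{(j+1)K}-w_{jK}\|^2\lesssim p^2\gamma^2KH\Lambda.$$

*Proof.* *Short windows.* If $pK<1/\theta$, then

$$\gamma^2C^2K^2=p\theta^3s^2K^2\le s^2K\le pds^2K.$$

Update (1) gives $D_K\le2\gamma^2C^2K^2+2pds^2K\le4pds^2K$. This suffices because $\Lambda\ge d\nu^2/(pH)$.

*One long window.* Suppose now that $R^2:=pKs^2\ge\eta^2$, and fix $t=jK$. Let $Z,Z'$ be independent standard Gaussians, independent of the algorithm. Put

$$y_i=w_i+\eta Z,\qquad A=w_t+RZ',\qquad x=\frac{\mathbb E\|y_{t+K}-A\|^2}{dR^2}\ge1.$$

Given $A=a$, the steps after time $t$ have the same transition law as before. For almost every $a$, the conditional laws of the iterates have densities, finite entropy and all moments. So Lemma 3 applies to them with centre $a$.

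Choose $\lambda_K=1/(24p\gamma K)$ and $\lambda_i=\lambda_{i+1}+6p\gamma\lambda_{i+1}^2$. Backward induction gives $\lambda_i\le(2-i/K)\lambda_K$. Apply Lemma 3 at step $t+i$ with $\lambda=\lambda_{i+1}$, sum over $i<K$, and average over $A$. Since $\lambda_KR^2=\tau/12$ and $\mathbb E\|y_t-A\|^2\le2dR^2$,

$$\mathcal F(w_{t+K}\mid A)+\frac{\tau d}{24}\,x\le\mathcal F(w_t\mid A)+\frac{\tau d}6+c\gamma e_j,\qquad e_j=\sum_{i=t}^{t+K-1}\big(\mathbb E\|b_i\|^2+C^2\theta^2\big).\tag{12}$$

Writing $\mathsf I$ for mutual information, the averaged conditional free energy is

$$\mathcal F(w_i\mid A)=\mathcal F(w_i)+\tau\,\mathsf I(y_i;A)+\tau'\,\mathsf I(w_i;A).$$

We have $h(A\mid y_t)\ge h(A\mid w_t)=\frac d2\log(2\pi eR^2)$. By the Gaussian maximum-entropy inequality, both $h(A\mid y_{t+K})$ and $h(A\mid w_{t+K})$ are at most $\frac d2\log(2\pi eR^2x)$. Each of the two mutual informations therefore falls by at most $\frac d2\log x$ across the window.

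Insert this in (12). Use $\tau'\le c_1\tau$, the inequality $\frac{1+c_1}2\log x\le\frac x{48}+c$, and $\tau/R^2=1/(2p\gamma K)$. We obtain

$$\frac{\mathbb E\|w_{t+K}-w_t\|^2}{2p\gamma K}\le\tau dx\le48\big(\mathcal F(w_t)-\mathcal F(w_{t+K})\big)+c\tau d+c\gamma e_j.\tag{13}$$

*Summing over windows.* It remains to bound $\mathcal F(w_0)-\mathcal F(w_T)$. Since $C\eta=2\sqrt p\,\theta\tau\le2\tau$,

$$\mathbb EU(y_0)-\mathbb EU(y_T)\le\Delta_{\mathcal L}+C\eta\sqrt{2d}\le\Delta_{\mathcal L}+3\tau d.$$

Next, $h(y_0)\ge h(w_0)=\frac d2\log(2\pi e\varsigma^2)$. Both $w_T$ and $y_T$ have mean squared distance $O(dT^2\varsigma^2)$ from $w_{\rm init}$, because $\gamma C\le s\le\varsigma$ and $\eta^2\le R^2\le Ts^2$. Each entropy thus grows by at most $O(d\log(2T))$, and

$$\mathcal F(w_0)-\mathcal F(w_T)\le\Delta_{\mathcal L}+c\tau d\log(2T).$$

Sum (13) over $j$ and use $\log(2T)\le T/K$:

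$$D_K\lesssim\frac{p\gamma K^2\Delta_{\mathcal L}}T+p\gamma^2d\nu^2K+p\gamma^2K^2\Big(C^2\theta^2+\frac1T\sum_{t<T}\mathbb E\|b_t\|^2\Big).$$

Since $K\le H$, the claim follows. ∎

**Proof of Theorem 1.** Let $\bar b_t=\mathbb E[b_t\mid w_t]$. Each coordinate of $b_t$ vanishes unless it is active, so Cauchy–Schwarz gives $\mathbb E\|\bar b_t\|^2\le p\,\mathbb E\|b_t\|^2$. Write

$$w_{t+1}-w_t=-\gamma\big(p\,g(w_t)+\bar b_t+\zeta_t\big).$$

The $\zeta_t$ are martingale differences with $\mathbb E\|\zeta_t\|^2\le C^2+pd\nu^2\le2pd\nu^2$. Sum over the window, divide by $p\gamma H$, and apply Lemma 4:

$$\mathbb E\|\bar g_I\|^2\le3\Big(\frac{D_H}{(p\gamma H)^2}+\frac1{pT}\sum_{t<T}\mathbb E\|b_t\|^2+\frac{2d\nu^2}{pH}\Big)\lesssim\Lambda.$$

For $t\in I$, the binary expansion of its position in $I$ writes $w_t-w_I$ as a sum of increments over aligned dyadic intervals. At most one interval of each length $K=1,2,\dots,H/2$ occurs.

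If $t$ is uniform in $\{0,\dots,T-1\}$, a given interval of length $K$ occurs with probability at most $K/T$. Minkowski's inequality and Lemma 4 give

$$(\mathbb ES_I^2)^{1/2}\le\sum_K\sqrt{D_K}\lesssim p\gamma H\sqrt\Lambda.$$

For the maximum, bound the largest squared increment of length $K$ in $I$ by the sum of all $H/K$ of them. Then

$$(\mathbb ER_I^2)^{1/2}\le\sum_K\sqrt{\frac HK\,D_K}\lesssim p\gamma H\sqrt\Lambda\,\log(2H).\qquad∎$$

## B PRIVACY AND SAMPLE SIZE

**Proof of Corollary 1.** Choose $\nu$ so that $\theta=\sqrt p\,\beta/C$. Let $H$ be the least power of two that is at least

$$\frac{d\nu^2}{p\beta^2}=d\,(C/\beta)^5p^{-7/2}.$$

Set

$$M=\Big\lceil\frac\Delta{\rho\beta}+2\log(2H)\Big\rceil,\qquad T=MH,\qquad\gamma=\frac{\rho}{p\beta H},\qquad\varsigma=\gamma\nu.$$

Since $\log M\le M/2$, we have $\log(2T)\le M$, as Theorem 1 requires. Since $\gamma\nu\le\rho\beta/(d\nu)$ and $\nu\ge C$, we have $\Delta_{\mathcal L}\le\Delta+C\sqrt d\,\varsigma\le\Delta+\rho\beta$. There is no clipping bias, so $\Lambda\le4\beta^2$. Theorem 1 gives

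$$\mathbb E\|\bar g_I\|^2\lesssim\beta^2,\qquad\mathbb ES_I^2\lesssim\rho^2,\qquad\mathbb ER_I^2\lesssim\rho^2\log^2(2H).\tag{14}$$

For privacy we use three facts from Bun & Steinke (2016):

- Gaussian noise of standard deviation $\nu$ on a query of sensitivity $D$ is $D^2/(2\nu^2)$-zCDP.
- The zCDP parameters add under adaptive composition.
- $a$-zCDP implies $(a+2\sqrt{a\log(1/\delta)},\delta)$-privacy.

The masks are independent of the data, and $\hat g_t$ has sensitivity $2C/n$ on the active coordinates. The whole trajectory is therefore private once $n\ge cC\sqrt{T\log(1/\delta)}/(\nu\varepsilon)$. As $T/\nu^2\le2dM/(p\beta^2)$, condition (5) suffices.

For (a), run the construction with $\beta/c$ and $\rho/(c\log(2H))$, noting that $H$ does not depend on $\rho$. Then apply Markov's inequality to (14).

For (b), use $\frac1H\sum_{t\in I}\|g(w_t)\|^2\le\|\bar g_I\|^2+G^2S_I^2$.

For (c), expand $g(w_t)$ around $\bar w_I$. The linear terms average to zero, which leaves $\|g(\bar w_I)-\bar g_I\|\le G_2S_I^2/2$. ∎

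**Proof of Proposition 1.** The map $\Psi(x)=x-\operatorname{clip}_C(x)$ is odd and vanishes on the ball of radius $C$. It is nonexpansive because $\operatorname{clip}_C$ is the projection onto a convex set.

Let $\|e\|\le C/2$ and $\xi'=m_t\odot\xi$. Under the symmetric law,

$$e+\mathbb E\operatorname{clip}_C(\xi'-e)=\tfrac12\,\mathbb E\big[\Psi(\xi'+e)-\Psi(\xi'-e)\big].$$

The bracket has norm at most $2\|e\|$, and it vanishes when $\|\xi\|<C/4$. Passing to the empirical law changes the left side by at most $2C\alpha$. Under the empirical law, therefore,

$$\|e+\mathbb E\operatorname{clip}_C(\xi'-e)\|\le(1-\chi)\|e\|+2C\alpha.\tag{15}$$

Taking $e=-m_t\odot g(w_t)$ proves the claim for ordinary clipping.

For (6), take $e=v_j-m_t\odot g(w_t)$. The outer clipping projects onto a ball that contains $m_t\odot g(w_t)$. It cannot increase the error, and it keeps $\|e\|\le C/2$. Iterating (15) gives the stated bias.

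Write $g_i=m_t\odot\nabla\ell(w_t,x_i)$. Before the outer clipping, the iteration is $v\mapsto\frac1n\sum_i(g_i+\Psi(v-g_i))$. This map is nonexpansive for every dataset, and replacing one example changes it by at most $2C/n$ at every $v$. By induction, $v_J$ has sensitivity at most $2JC/n$.

Finally, $v_J$ has the three properties required in Section 2.1. The stated $J$ and $\alpha$ give $\|b_t\|\le3\sqrt p\,\beta$, so $\Lambda\le13\beta^2$ in the preceding proof. The only other change in that proof is the factor $J$ in the sensitivity. ∎

**Proof of Corollary 2.** We use the standard stability argument (Bassily et al., 2016). Run the algorithm of Corollary 1 with $\varepsilon'=\min(\varepsilon,\beta/C)$ and $\delta'=\min(\delta,\beta/C)$. The bound (3) is affine in the gap, so (14) also holds in expectation over the sample.

Put $q(x)=\frac1H\sum_{t\in I}\nabla\ell(w_t,x)$. The iterates have densities, so $\mathbb E_xq(x)$ is almost surely the window average of the population gradients. Let $v$ be a unit vector in its direction.

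The function $x\mapsto\langle v,q(x)\rangle$ takes values in $[-C,C]$, and it depends on the sample only through the private trajectory. Exchange $x_i$ with an independent copy, apply Definition 1, and average over $i$:

$$\mathbb E\|\mathbb E_xq(x)\|\le\mathbb E\langle v,\bar g_I\rangle+2C(e^{\varepsilon'}-1+\delta')\lesssim\beta.$$

Rescale $\beta$ and $\rho$ and apply Markov's inequality, as in Corollary 1(a). Substituting $\varepsilon'$ and $\delta'$ in (5) gives the stated sample size. ∎
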